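\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}
\usepackage[round]{natbib}
\usepackage[left=2.5cm,top=3cm,bottom=3.5cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Belief Identification in Populations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chambers, Masatlioglu and Mu\~niz-Langle show that anonymous data on conditional beliefs generically identify a population of $n\geq 2$ Bayesian agents when the graph induced by the observed events is nonseparable, and generically fail to do so when it is separable. This note gives a short, self-contained proof of both statements. In logarithmic coordinates, the populations that admit a given mismatch of agents across events form a linear subspace, so one test population is enough to show that the mismatch is exceptional. The indicator function of a single state supplies the test. The argument uses no cycles and no structure theorem for graphs.

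\medskip
(JEL: D01, D91)
\end{abstract}

\section{Introduction}

Surveys of beliefs are often anonymous. An analyst may learn how the answers to each question are distributed without learning which answers came from the same person. Suppose that each question asks for a belief conditional on some event. For one respondent with a full-support prior, the answers determine the prior as soon as the events connect the state space. For several respondents, one person's answer to one question might be combined with another person's answer to the next, producing a coherent belief that nobody holds.

\citet{cmm2026}, henceforth CMM, determine when this ambiguity matters. Join two states whenever some observed event contains both. Their main theorem says that if this graph stays connected after the deletion of any one state, then a generic population of $n$ agents is identified. If deleting some state disconnects the graph, then a generic population is not identified.

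The first statement is the substantial one. To prove it, CMM label each edge with the agent whose answer is used there. They invoke a theorem of \citet{whitney1932} to place two differently labeled edges on a common cycle, and obtain an equation for a product of likelihood ratios around that cycle. They then pass from lists of agents to distributions through a sequence of results about a quotient topology.

The proof below keeps the labels and dispenses with the cycles. After taking logarithms, the populations compatible with a given labeling form a linear subspace. There is no need to find its equations, since a subspace that misses one point is nowhere dense. To find such a point, pick a state at which two labels meet. Let one of those two agents put extra weight on that state, and let everyone else hold the uniform belief. Because the other states remain connected, no belief can follow the labeling.

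The other parts of the proof also become shorter. The separable case is an exchange of coordinates between two agents, and the passage to distributions is one compactness argument. Finally, CMM define identification against all finitely supported distributions, and state without proof that it suffices to consider those with $n$ agents. The argument here treats all of them directly.

\section{The model}

The setting is that of CMM. There is a finite set $X$ of \emph{states}, with $|X|\geq 3$. Write $\Delta(X)$ for the simplex of beliefs, $\Delta_{++}(X)$ for the beliefs with full support, and $\Delta^S(\Delta_{++}(X))$ for the finitely supported distributions over the latter. A \emph{profile} $(p^1,\ldots,p^n)\in\Delta(X)^n$ gives rise to the \emph{$n$-agent distribution}
\[
\psi(p^1,\ldots,p^n)=\frac1n\sum_{i=1}^n\delta_{p^i}.
\]
Two profiles have the same image exactly when they differ by a permutation of the agents. Put $\Delta^n(\Delta(X))=\psi(\Delta(X)^n)$ and $\Delta^n(\Delta_{++}(X))=\psi(\Delta_{++}(X)^n)$. Both sets carry the weak topology, which is Hausdorff. The map $\psi$ is continuous, because $\frac1n\sum_i g(p^i)$ is continuous in the profile for each continuous $g:\Delta(X)\to\mathbb{R}$.

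Fix a family $\Sigma$ of nonempty subsets of $X$, the \emph{observed events}. Call $\pi,\pi'\in\Delta^S(\Delta_{++}(X))$ \emph{equivalent} if, for each $E\in\Sigma$, the posterior $p(\cdot|E)$ has the same distribution under $\pi$ as under $\pi'$. A distribution is \emph{identified by $\Sigma$} if it is equivalent to no other member of $\Delta^S(\Delta_{++}(X))$.

The graph $(X,\sim)$ has an edge between two distinct states whenever they lie in a common observed event. The following standing hypothesis is also taken from CMM.

\medskip
\noindent\textbf{Assumption:} The graph $(X,\sim)$ is connected.
\medskip

Let $V$ be the vector space of functions $v:X\to\mathbb{R}$ modulo additive constants. The map $p\mapsto v=\log p$ is a homeomorphism from $\Delta_{++}(X)$ onto $V$, with inverse $p(x)=\exp v(x)/\sum_{y\in X}\exp v(y)$. From now on a full-support belief is written as a vector $v\in V$, and a profile of such beliefs as $u=(u^1,\ldots,u^n)\in V^n$.

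Order the endpoints of each edge $e=\{x,y\}$ once and for all, and put $v_e=v(x)-v(y)$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
p(x|E)=\frac{\exp v(x)}{\sum_{z\in E}\exp v(z)}\quad\text{for }x\in E,
\qquad\quad
v_e=\log\frac{p(x|E)}{p(y|E)}\quad\text{for }e\subseteq E.
\end{equation}
So the posterior on $E$ depends only on the values of $v$ on $E$, and it reveals $v_e$ for each edge inside $E$.

\begin{example}\label{ex:square}
Let $X=\{1,2,3,4\}$, $n=2$ and $\Sigma=\{\{1,2\},\{2,3\},\{3,4\}\}$. Any three numbers are the edge differences of some belief, so the two agents' answers can be recombined freely. Now add the event $\{4,1\}$. A belief that copies agent 1 on $\{1,2\}$ and $\{2,3\}$, and agent 2 on $\{3,4\}$ and $\{4,1\}$, exists if and only if
\[
u^1(1)-u^1(3)=u^2(1)-u^2(3).
\]
This condition is linear in the profile, and it fails at $u^1=\mathbf{1}_{\{1\}}$, $u^2=0$. It therefore fails on an open and dense set of profiles.
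\end{example}

\section{Identification on $\Delta^n(\Delta_{++}(X))$}

The graph is \emph{separable} if its edges can be divided between two connected subgraphs, each with at least one edge, that have exactly one vertex in common. Otherwise it is \emph{nonseparable} \citep{bondy2008}. A nonseparable graph stays connected when any vertex $x$ is deleted. Indeed, if $C$ were one of several remaining components, the subgraphs induced on $C\cup\{x\}$ and on $X\setminus C$ would give such a division.

A set is \emph{generic} if it has a subset that is open and dense in the ambient space. Here is the main theorem of CMM, their Theorem 2.

\begin{theorem}\label{thm:main}
For every $n\geq 2$, the following hold in the space $\Delta^n(\Delta_{++}(X))$.
\begin{enumerate}
\item When $(X,\sim)$ is nonseparable, the distributions identified by $\Sigma$ form a generic set.
\item When $(X,\sim)$ is separable, the distributions not identified by $\Sigma$ form a generic set.
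\end{enumerate}
\end{theorem}

Two short lemmas prepare the proof. The first extends Example~\ref{ex:square} to every nonseparable graph. The second says that finitely many proper subspaces of profiles can be ignored.

A \emph{labeling} $\ell$ assigns an agent $\ell(e)\in\{1,\ldots,n\}$ to each edge $e$. The profiles for which some belief copies agent $\ell(e)$ on each edge $e$ form the set
\[
L_\ell=\bigl\{u\in V^n:\text{ there is }v\in V\text{ with }v_e=u^{\ell(e)}_e\text{ for every edge }e\bigr\}.
\]

\begin{lemma}\label{lem:proper}
If $(X,\sim)$ is nonseparable and $\ell$ is not constant, then $L_\ell$ is a proper linear subspace of $V^n$.
\end{lemma}

\begin{proof}
The equations $v_e=u_e^{\ell(e)}$ are linear and homogeneous in $(u,v)$, so $L_\ell$ is a subspace. Since the graph is connected and $\ell$ is not constant, some two edges $\{x,y\}$ and $\{x,z\}$ with a common endpoint have different labels. Let $i$ be the label of $\{x,y\}$, and consider the profile
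\[
u^i=\mathbf{1}_{\{x\}},\qquad u^k=0\quad\text{for all }k\neq i.
\]
A solution $v$ would have $v(x)-v(y)=1$ and $v(x)-v(z)=0$. It would also have $v_e=0$ on every edge that avoids $x$. Those edges connect $X\setminus\{x\}$, so $v(y)=v(z)$, a contradiction. Hence $u\notin L_\ell$.
\end{proof}

\begin{lemma}\label{lem:generic}
If $N$ is a finite union of proper linear subspaces of $V^n$, then $\psi(V^n\setminus N)$ is generic in $\Delta^n(\Delta_{++}(X))$.
\end{lemma}

\begin{proof}
By adding finitely many proper subspaces, we may assume that $N$ is invariant under permutations of the agents. Proper subspaces are closed and nowhere dense. So $A=V^n\setminus N$ is open and dense in $\Delta_{++}(X)^n$, and hence also open in $\Delta(X)^n$. By continuity, $\psi(A)$ is dense in $\Delta^n(\Delta_{++}(X))$. By invariance, the complement of $\psi(A)$ in $\Delta^n(\Delta(X))$ is $\psi(\Delta(X)^n\setminus A)$. This set is compact, hence closed, so $\psi(A)$ is open.
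\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Lemma~\ref{lem:generic}, it is enough to prove each conclusion for $\pi=\psi(u)$ when $u$ avoids finitely many proper subspaces.

\medskip
\noindent\textbf{Separable case.}
Let the two subgraphs have vertex sets $X_1$ and $X_2$, with $X_1\cap X_2=\{x^*\}$. No edge joins $X_1\setminus\{x^*\}$ to $X_2\setminus\{x^*\}$, so each observed event lies within $X_1$ or within $X_2$. Normalize $v(x^*)=0$ and write
\[
v=(a,b)\in\mathbb{R}^{X_1\setminus\{x^*\}}\times\mathbb{R}^{X_2\setminus\{x^*\}}.
\]
By \eqref{eq:bayes}, each observed posterior is a function of $a$ alone or of $b$ alone.

Both factors have positive dimension, so for profiles with $u^i=(a^i,b^i)$, the equations $a^1=a^2$ and $b^1=b^2$ each define a proper subspace. Take $u$ outside both, and exchange $b^1$ with $b^2$. The distributions of $a$ and of $b$ are unchanged, so the new distribution is equivalent to $\pi$. It gives more mass than $\pi$ to $(a^1,b^2)$, because this belief is neither $u^1$ nor $u^2$. Thus $\pi$ is not identified.

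\medskip
\noindent\textbf{Nonseparable case.}
Take $u$ outside $L_\ell$ for every nonconstant $\ell$. By Lemma~\ref{lem:proper}, this excludes finitely many proper subspaces. Let $\pi'\in\Delta^S(\Delta_{++}(X))$ be equivalent to $\pi$. By \eqref{eq:bayes}, for each edge $e$, the difference $v_e$ has the same distribution under $\pi'$ as under $\pi$. In particular, on each edge, every atom of $\pi'$ agrees with some agent.

Fix an edge $f$ and an agent $i$, and let $v$ be an atom of $\pi'$ with $v_f=u^i_f$. Choose a labeling $\ell$ with $\ell(f)=i$ and $v_e=u_e^{\ell(e)}$ for every $e$. Then $u\in L_\ell$, so $\ell$ is constant. Thus $v_e=u^i_e$ on every edge, and $v=u^i$ because the graph is connected. It follows that
\[
\pi'(\{u^i\})=\pi'\bigl(\{v:v_f=u^i_f\}\bigr)=\pi\bigl(\{v:v_f=u^i_f\}\bigr)\geq\pi(\{u^i\}).
\]
So $\pi'$ gives every atom of $\pi$ at least as much mass as $\pi$ does. Both have total mass one, and therefore $\pi'=\pi$.
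\end{proof}

The argument yields slightly more than the theorem states.

\begin{itemize}
\item In both cases the exceptional profiles have Lebesgue measure zero. The conclusions therefore hold with probability one whenever the profile is drawn from a distribution with a density.
\item The nonseparable case does not use the weights $1/n$. For $u$ outside the excluded subspaces, every distribution supported on $\{u^1,\ldots,u^n\}$ is identified. This remains true if $\pi'$ may be any Borel probability on $\Delta_{++}(X)$. In place of the atoms of $\pi'$, use the beliefs that agree with some agent on each edge, which form a set of $\pi'$-measure one.
\end{itemize}

\section{Conclusion}

Theorem~\ref{thm:main} is due to CMM, and theirs is the only earlier proof I know. Three ideas used here come from it: labeling edges by agents, recombining beliefs across a separating vertex, and transferring genericity through $\psi$ with the help of compactness. CMM also remark that their consistency condition has a logarithmic form. The main change is Lemma~\ref{lem:proper}, whose test profile takes the place of Whitney's theorem and the cycle products.

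In logarithmic coordinates, the problem is to recover a discrete measure from finitely many linear images, a question that goes back to \citet{renyi1952} and \citet{heppes1956}. The closest argument in that literature is by \citet{tanguy2023}. They index the candidate support points by assignments of atoms to projections, rule out the spurious points, and then read the weights from one projection. The nonseparable case above follows the same outline. Their theorem does not apply here, since it fixes the measure and draws the projections at random, whereas here $\Sigma$ fixes the projections. Ruling out finitely many wrong matchings by genericity is also familiar from unlabeled sensing \citep{unnikrishnan2015,tsakiris2019}.

The theorem has a relative in rigidity theory as well. With two agents and binary events, the data amount to the sum $u^1+u^2$ and the numbers $|w(x)-w(y)|$ along the edges, where $w=u^1-u^2$. Recovering the two agents then means recovering points on a line from their distances along the edges, up to translation and reflection. It is folklore that this is generically possible exactly for 2-connected graphs; see \citet[Section 3.2]{cruickshank2025}. Using the hypothesis through the deletion of one vertex also has a precedent there. \citet[Theorem 4.3]{tanigawa2014} shows, by induction, that a graph which stays rigid after the deletion of any vertex is globally rigid. The proof above relies on none of these results.

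\end{document}
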